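# Conditional Lower Bounds and Near-Matching Algorithms for Mechanism Gradients at Policy-Space Equilibria of Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a Markov game can be tuned by differentiating a quantal response equilibrium over a few representative policies. The existing guarantee for this method assumes that every omitted policy is substantially worse. We study the cost of dropping that assumption in tabular two-player zero-sum games with deterministic stationary policies, payoffs in $[0,1]$, and rationality $\lambda$. Up to polynomial factors, time $e^{\lambda}$ always suffices to approximate the full-space gradient. Time $e^{o(\lambda)}$ does not, unless Clique has a randomized fixed-parameter algorithm, even when one player makes three fully observed moves. For a fixed discount factor and number of actions, the recently reported subexponential algorithms for #SAT give time $\exp(\lambda/\log^{\Omega(1)}\lambda)$, whereas time $\exp(\lambda^{1-\delta})$ would contradict the randomized Satisfiability Hypothesis. Unconditional reductions then locate the best constant in the exponent. Under partial observability it equals the exponent of branching-program satisfiability. Under full observability it is at least the exponent of CNF satisfiability with $n^{1+c}$ clauses, for an absolute $c>0$.

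## 1 Introduction

A designer who changes the rules of a Markov game must predict how the equilibrium will move. Anonymous (2027) models the players by a logit Quantal Response Equilibrium (QRE) over entire policies. Their method, ECMPO, collects a restricted policy set by best responses and differentiates the QRE of the restricted game. They bound the gradient error by $C_{\rm loc}e^{-\lambda\Delta}$ and deduce convergence to approximate stationarity. Both results require every omitted policy to trail by a gap $\Delta$. Moreover, $e^{-\lambda\Delta}$ must offset the number of omitted policies, which is typically exponential in the number of states.

We ask whether better policies, reweighting, or a different algorithm could give these conclusions without a gap. Our lower bounds have two components. **Entropy as a cost:** Each state that a policy reaches and must handle correctly reduces the number of policies that behave like it. The QRE therefore favors plans that share states, and such plans are hard to find even when best responses are easy. **Entropy as a source of hidden information:** The same effect makes an opponent repeat one random label across many states. That label can select a test in a probabilistically checkable proof, although the game is fully observed.

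We contribute bounds on the order of growth in $\lambda$ and reductions that locate the constant in the exponent. All results concern tabular zero-sum games with deterministic stationary policies. Polynomial factors are suppressed, and the hypotheses are for randomized algorithms.

| Games | Sufficient | Obstruction |
|---|---|---|
| Fixed discount and number of actions | $\exp(\lambda/\log^{\Omega(1)}\lambda)$, given subexponential #SAT | No $\exp(\lambda^{1-\delta})$, under the Satisfiability Hypothesis |
| Three fully observed moves | $e^\lambda$ | No $e^{o(\lambda)}$, unless Clique is fixed-parameter tractable |
| Fully observed | $e^\lambda$ | Exponent at least that of CNF-SAT with $n^{1+c}$ clauses |
| Partially observed | $e^\lambda$ | Exponent equal to that of branching-program SAT |

## 2 Related Work

**Equilibria and Distributions over Policies** Zhang & Sandholm (2024) prove exponential lower bounds for the double oracle method. Our bounds concern all algorithms, and they apply to games whose Nash equilibria are easy. Regularizing each state separately gives a different, tractable equilibrium (Cen et al., 2021). Exponential weights over pure strategies are also tractable in explicit perfect-recall trees (Farina et al., 2022). With one player, the policy-space QRE is the Gibbs distribution studied by Tolpin (2026). Abel et al. (2021) show that exactly counting the policies below a value threshold is hard. Closest to our question, Talwar (2019) gives functions that are easy to optimize and NP-hard to sample, together with a rejection-sampling upper bound. We obtain such a separation for the value of a tabular decision process and quantify it in $\lambda$.

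**Hardness Hypotheses and Short Proofs** Two recent manuscripts report subexponential algorithms for 3-SAT and its counting version (OpenAI, 2026; Claude, 2026; see Kundu et al., 2026). We therefore assume neither the Exponential Time Hypothesis nor its strong form. We use hypotheses that remain open (MIT Hardness Group et al., 2026; Molter, 2026).

Our proof system builds on the protocol of Aaronson & Wigderson (2009), which Abboud et al. (2017) used for hardness of approximation. Their verifier remembers the answers it receives, whereas a fully observed game forgets everything on reaching a decision state. We overcome this using the non-rigidity argument of Dvir & Edelman (2017), sparse parity checks (Gallager, 1962), and disjoint recovery sets as in batch codes (Ishai et al., 2004).

## 3 Problem Setting

**Parameterized Markov Game** A game lists its states, an initial distribution, deterministic observation maps, and at most $A$ actions per player and observation. It has transitions $P_\theta$, rewards $R_\theta\in[0,1]$ paid by player 2 to player 1, and a discount $\gamma$. It is *fully observed* if both players observe the state. The policy space $\Pi_i$ contains all maps from player $i$'s observations to actions. We normalize payoffs as
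$$U(\pi_1,\pi_2;\theta)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_\theta(s_t,\boldsymbol a_t)\in[0,1].$$
Our $\lambda$ is thus that of Anonymous (2027) divided by $1-\gamma$. Our constructions use absorbing states *win* and *lose*, with rewards 1 and 0.

**Quantal Response Equilibrium** Let $\Phi_1(y)=\operatorname{softmax}(\lambda Uy)$ and $\Phi_2(x)=\operatorname{softmax}(-\lambda U^\top x)$. The QRE is the solution of $x^*=\Phi_1(y^*)$ and $y^*=\Phi_2(x^*)$. It is unique in zero-sum games (Anonymous, 2027, Appendix A).

**Computational Tasks** The designer minimizes $G(\theta)=\mathbb E_{x^*\times y^*}f(\boldsymbol\pi,\theta)$, where $|f|\le1$. We take $\theta\in[-2,2]$; a gradient in several parameters can be estimated one coordinate at a time. The two guarantees for ECMPO correspond to two tasks.

- **Gradient:** given $\theta$, estimate $G'(\theta)$ within $\varepsilon$.
- **Stationarity:** given that $G'$ has a zero, find $\theta$ with $|G'(\theta)|\le\varepsilon$.

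Let $N$ be the sum of the input length, $\lambda$, $1/(1-\gamma)$, and $1/\varepsilon$. We require $P_\theta$, $R_\theta$, and $f$ to be computable in polynomial time and $C^2$ in $\theta$, with both derivatives bounded by $N$. An algorithm has *cost* $t(\lambda)$ if it succeeds with probability $2/3$ in time $t(\lambda)N^{O(1)}$. Sampling probabilities are rounded to polynomially many bits. All lower bounds hold for $\varepsilon=1/50$, and $\log$ has base 2.

## 4 Complexity of Equilibrium-Constrained Mechanism Optimization

### 4.1 Reductions between Gradients and Sampling

Given a list of opponent policies, let $u(\pi)\in[0,1]$ be the average payoff of $\pi$ against the list, using $1-U$ for player 2. A *response sampler* draws $\pi$ with probability proportional to $e^{\lambda u(\pi)}$, up to total variation error $\delta$.

**Proposition 1** A response sampler whose running time is $t(\lambda)$ times a polynomial in $N$, $1/\delta$, and the list length solves both tasks at cost $t(\lambda)$.

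Conversely, either task reveals an equilibrium probability.

**Proposition 2** Consider a parameter-free game with rationality $\lambda_0$ and a designated binary decision $r$, and fix $p_0\in\{0,1/2\}$. Adding two states gives an instance with $\lambda=\lambda_0+8$ on which either task distinguishes $\Pr[r=1]\ge0.99$ from $|\Pr[r=1]-p_0|\le0.01$. The probabilities refer to the original QRE.

Both proofs are in Appendix A.

### 4.2 Order of Growth in the Rationality Parameter

Each assumption below is used only where it is named.

**Assumption 1.** *The satisfying assignments of a 3-CNF with $s$ clauses can be counted in time $2^{O(s/\sqrt{\log s})}$.*

OpenAI (2026) reports this as a theorem (see Kundu et al., 2026, Appendix A.2). We list it as an assumption because the source is a recent manuscript.

**Assumption 2.** *For no $\delta>0$ does a randomized algorithm decide 3-SAT instances of length $n$ in time $2^{O(n^{1-\delta})}$.*

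**Assumption 3.** *For no function $g$ does a randomized algorithm decide $k$-Clique on $n$ vertices in time $g(k)n^{O(1)}$.*

These are randomized forms of the Satisfiability Hypothesis (Stearns & Hunt, 1990) and of $\mathrm{FPT}\ne\mathrm W[1]$.

**Theorem 1 (Algorithms without a Policy Gap):**

(i) Both tasks can be solved at cost $e^\lambda$.

(ii) Under Assumption 1, for fixed $A$ and $\gamma$ they can be solved at cost $\exp(O(\lambda/\log^{c'}(2+\lambda)))$, where $c'=c'(A,\gamma)>0$. The number of states is unrestricted.

**Theorem 2 (Lower Bounds with Easy Best Responses):** Consider fully observed games in which player 2 has one policy.

(i) Under Assumption 2, neither task has cost $\exp(\lambda^{1-\delta})$ for any $\delta>0$, even with three moves, $A=2$, and $\gamma=1/2$.

(ii) Under Assumption 3, neither task has cost $e^{o(\lambda)}$, even with three moves and $\gamma=1/2$. The same holds for $A=2$ when the number of moves and $\gamma$ may vary.

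In these games the response map is constant, and dynamic programming finds exact best responses. So under Assumption 3, no method that builds and processes $e^{o(\lambda)}N^{O(1)}$ policies, in time polynomial in their number and $N$, has either guarantee of ECMPO on all games.

### 4.3 The Constant in the Exponent

Fix either task. Let $a_{\rm PO}$ be the infimum of all $a$ for which it has cost $e^{a\lambda}$, and define $a_{\rm FO}$ likewise for fully observed games.

A *branching program* is a rooted acyclic graph with accepting and rejecting sinks, in which every other node branches on one input bit. Let $s_{\rm BP}$ be the infimum of all $s$ for which satisfiability of $n$-input branching programs is decidable in randomized time $2^{sn}\mathrm{size}^{O(1)}$. Define $s_{\rm CNF}(c)$ likewise for CNFs with at most $n^{1+c}$ clauses of arbitrary width.

**Theorem 3 (Partial Observability):** $a_{\rm PO}=s_{\rm BP}$.

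**Theorem 4 (Full Observability):** There is an absolute constant $c>0$ such that $s_{\rm CNF}(c)\le a_{\rm FO}\le s_{\rm BP}$.

Both theorems are unconditional. By Theorem 3, improving the base $e$ is equivalent to improving the base of exhaustive search for branching programs, a problem studied by Abboud et al. (2016). By Theorem 4, the base is optimal even under full observability if $s_{\rm CNF}(c)=1$. We do not prove that equality. The reported bounds for fixed clause width do not settle it.

Theorems 1 and 3 are proved in Appendices B and C. The next two sections prove Theorems 2 and 4.

## 5 Case Study I: One Player and Three Moves

**Game Setup** We start from a covering problem. Each of several *choosers* has some slots and selects one option. An option places at most one element in each of its slots, and the elements placed are *touched*. Let $S$ be the total number of slots and $Q$ the number of joint selections. We must distinguish two cases, where $g\ge1$ and $\kappa+g\le S$:

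- *Yes:* some selection touches at most $\kappa$ elements.
- *No:* every selection touches at least $\kappa+g$ elements.

Set $\ell=\lceil2(\log Q+20)/g\rceil$ and $\beta=\lceil\ln 4S\rceil$. Give each element $\ell$ *lock* states. Each lock has two actions, one leading to *win* and one to *lose*. Replicating gadgets so that good solutions dominate a count goes back to Jerrum et al. (1986).

The player first enters ($r=1$) or quits. After entering, she is sent to a chooser with probability proportional to its number of slots, and she selects an option there. Nature picks one of its slots uniformly. An empty slot wins, and an occupied slot leads to a uniform lock of its element. Quitting loses with a probability $\rho$ specified below and otherwise wins. We pad all plays to three moves and set $\lambda_0=\beta S\ell/\gamma^3$.

**Analysis** A policy has logit weight proportional to $\exp(-\beta S\ell\Pr[\text{lose}])$. Let $Z$ be the average of this quantity over entering policies.

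Each lock of a touched element is reached with probability at least $1/(S\ell)$. Averaging over its action therefore contributes a factor between $1/2$ and $(1+e^{-\beta})/2$. Other locks contribute 1. A selection touching $j\le S$ elements thus has average weight between $2^{-\ell j}$ and $2^{-\ell j}e^{\ell/4}$. Hence
$$Z\ge 2^{-\ell\kappa}/Q\quad\text{(Yes)},\qquad Z\le2^{-\ell\kappa-\ell g/2}\le2^{-\ell\kappa-20}/Q\quad\text{(No)}.$$
Choose a rational $\rho$ such that $e^{-\beta S\ell\rho}$ is within a factor 2 of $2^{-\ell\kappa-10}/Q$. Since $\kappa+g\le S$, we can take $\rho\le1$. The odds of entering are then at least $2^9$ in the Yes case and at most $2^{-9}$ in the No case. Proposition 2 applies with $p_0=0$.

**Proof of Theorem 2(i).** Dinur (2007) maps a 3-CNF of length $n$, in polynomial time, to one with $m=n\operatorname{polylog}n$ clauses. Satisfiable formulas stay satisfiable. Otherwise every assignment violates at least $\delta_0m$ clauses, for an absolute $\delta_0>0$. We may assume that each clause has three distinct variables.

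The elements are pairs of a clause and one of its seven satisfying local assignments. Each variable is a chooser with two options and seven slots per occurrence. A truth value touches the local assignments that disagree with it. A satisfied clause then has six touched elements, and a violated clause has seven.

Thus $S=21m$, $\kappa=6m$, $g=\lceil\delta_0m\rceil$, and $Q\le2^{3m}$. It follows that $\ell=O(1)$ and $\lambda=n\operatorname{polylog}n$. Cost $\exp(\lambda^{1-\delta})$ would contradict Assumption 2. □

**Proof of Theorem 2(ii).** By the standard reduction, we may seek a clique with one vertex in each of $k\ge3$ classes. We may assume that every two classes are joined by some edge. Each pair of classes is a chooser, its options are the edges between them, and its two slots hold the endpoints. A selection touches exactly $k$ vertices if it forms a clique, and more otherwise.

Here $S=k(k-1)$, $\kappa=k$, $g=1$, and $Q\le n^{k^2}$. So $\lambda=O(k^5\log n)$. Suppose the cost is $e^{\lambda/\phi(\lambda)}$ with $\phi\to\infty$. If $\phi(\lambda)\ge k^5$, this is polynomial in $n$. Otherwise $\lambda$ is bounded by a function of $k$. Either way the running time has the form excluded by Assumption 3.

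For $A=2$, repeat options until every chooser has $2^D$ of them, where $D=O(\log n)$. Replace each chooser by a binary tree of depth $D$. A uniform policy still selects a uniform option. Pad plays to length $D+3$, and take $\gamma=1-1/(D+4)$ and $\lambda_0=\beta S\ell/\gamma^{D+3}\le e\beta S\ell$. The analysis is unchanged. □

## 6 Case Study II: A Fully Observed Game That Checks a Proof

The reduction in Section 5 loses large factors in $\lambda$. Theorem 4 permits only $\lambda\approx n\ln2$. Player 1 can therefore write an assignment essentially once, and the game must verify it with almost the whole payoff range at stake.

**Threshold Programs** A *word* $z$ consists of $T$ blocks of $b$ bits. A *threshold program* is a rooted acyclic graph with accepting and rejecting sinks. Each other node $\nu$ has a nonempty set $S_\nu\subseteq[T]$ and branches on whether
$$\sum_{u\in S_\nu}\psi_{\nu,u}(z_u)\le h_\nu. \tag{1}$$
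Each $\psi_{\nu,u}$ takes values in $\{0,\dots,2T\}$, and $h_\nu\in\{-1,\dots,2T^2\}$. The program is *read-once* if the sets $S_\nu$ are pairwise disjoint.

**Proposition 3** There is $c>0$ such that the following holds for every fixed $\xi>0$. Let $\varphi$ be a CNF with $n$ variables and at most $n^{1+c}$ clauses of width at most $\lceil\log^2n\rceil$. In time $2^{o(n)}$, and with success probability $1-o(1)$, one can construct read-once threshold programs $\mathcal P_{\alpha,\omega}$ with these properties.

1. There are $2^{o(n)}$ advice strings $\alpha$, and $\omega$ ranges over a set $\Omega$ with $\log|\Omega|\le n^{0.1}$.
2. We have $T\le n^{0.1}$, $b=o(n)$, and $Tb\le(1+\xi)n$.
3. If $\varphi$ is satisfiable, some pair $(\alpha,z)$ is accepted for every $\omega$.
4. Otherwise, every pair $(\alpha,z)$ is accepted for at most a $\xi$ fraction of $\Omega$.

The proof is in Appendix D.

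**Game Setup** Fix $\xi\le1/10$ and an advice string $\alpha$. By adding $o(n)$ unused variables, assume that $n$ is a large tenth power. Set
$$B=2^{\sqrt n},\quad I=2^{n^{0.7}},\quad I_0=2^{\lceil7\xi n\rceil},\quad \beta=n^{-0.4},$$
$$\gamma=1-n^{-4T^2-3},\qquad\lambda_0=\lceil(1+9\xi)n\ln2\rceil.$$

There is one *block state* for each $u\in[T]$, with initial probability $n^{-1/2}$. The remaining probability $\mu\ge1-\beta$ is on an *entrance*. At each of these $T+1$ states, player 2 names a label $\omega\in\Omega$. At a block state, player 1 has $2^b$ *active* actions, which specify $z_u$, and $2^bI$ *idle* actions. At the entrance she has one active action and $I_0$ idle ones. She makes no other decisions.

Each node $\nu$ of $\mathcal P_{\alpha,\omega}$ has a decision-free *hub* state $(\omega,\nu)$. The sinks are identified with *win* and *lose*. The transitions are as follows.

- An idle action under label $\omega$ leads to *lock* $\omega$. There player 2 has $B$ actions. One *opens* the lock and leads to *lose*. The others lead to *win*.
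- The active entrance action leads to the root hub of $\mathcal P_{\alpha,\omega}$ with probability $1-\beta$. Otherwise it leads to a state where player 2 chooses $r\in\{0,1\}$, and player 1 wins exactly when $r=0$.
- Hub $(\omega,\nu)$ moves to the no-successor of $\nu$ with probability $\min\{1,n^{-2h_\nu-1}\}$. Otherwise it moves to the first block of $S_\nu$.
- At block $u$, under actions $(z_u,\omega)$, let $\nu$ be the unique node of $\mathcal P_{\alpha,\omega}$ with $u\in S_\nu$. If there is none, player 1 loses. With probability $n^{-2\psi_{\nu,u}(z_u)}$, play advances to the next block of $S_\nu$, or to the yes-successor after the last block. Otherwise it returns to the hub.

This game is fully observed and has $N\le2^{7\xi n+o(n)}$.

**Analysis** A policy of player 2 is *coherent* if it names one label everywhere and opens that lock. A policy of player 1 is *passive* if it is idle everywhere, *entering* if it is active at the entrance, and *stray* otherwise. Let $p(x)$ be the probability of a non-passive policy under $x$.

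**Step 1: A coherent opponent runs a program.** Suppose all blocks are active, and let $\Sigma$ be the sum in (1). If $h_\nu=-1$, the hub takes the correct exit at once. Otherwise, one round from the hub exits to the no-successor with probability $n^{-2h_\nu-1}$ and to the yes-successor with probability $(1-n^{-2h_\nu-1})n^{-2\Sigma}$. The eventual exit is therefore wrong with probability at most $2/n$.

There are at most $T$ nodes, and the expected duration is $O(Tn^{4T^2+1})$. So errors and discounting change the payoff by $o(1)$. Against a coherent policy with label $\omega$, a fully active policy with word $z$ earns
$$\mathbf 1[\mathcal P_{\alpha,\omega}\text{ accepts }z]\pm o(1). \tag{2}$$
Reaching an idle block loses. Hence the upper bound in (2) holds for every entering policy, with idle blocks read as zero.

**Step 2: The response to passive play is coherent.** All passive policies have the same payoffs. Let $y^0$ be the logit response to them.

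Fix player 2's labels and average his weight over the lock actions. A label in use has initial probability at least $n^{-1/2}$, so it contributes at most $1/B+e^{-\lambda_0\gamma^2/\sqrt n}\le2/B$. An unused label contributes 1. Summing over label vectors gives these weights:

- Coherent policies have weight $|\Omega|/B$.
- Policies with at least two labels have weight at most $4|\Omega|^{T+1}/B^2$.
- Policies with one label and its lock closed have weight at most $|\Omega|/B^2$.

Therefore $y^0(\text{incoherent})\le5|\Omega|^T/B\le B^{-1/2}$. Given coherence, the label is uniform. Replacing passive play by $x$ changes each payoff by at most $p(x)$, so coordinatewise
$$\Phi_2(x)\le e^{2\lambda_0p(x)}y^0. \tag{3}$$

**Step 3: Counting player 1's policies.** There are $N_0=I_0(2^bI)^T\le2^{(1+8\xi+o(1))n}$ passive policies. There are at most $2N_0/I_0$ entering policies and at most $2TN_0/I$ stray ones.

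A stray policy and a passive policy earn the same when play starts at the entrance, so their payoffs differ by at most $\beta$. In every logit response, stray policies thus have total mass at most $(2T/I)e^{\lambda_0\beta}\le n^{-2}$.

**Step 4: Unsatisfiable formulas.** Suppose $p(x)\le1/(4\lambda_0)$. By (3), $\Phi_2(x)\le2y^0$. By (2) and Proposition 3, each entering policy then earns at most $3\xi$. The entering mass under $\Phi_1(\Phi_2(x))$ is at most
$$(2/I_0)e^{3\xi\lambda_0}\le4\cdot2^{-1.3\xi n}.$$
Together with Step 3, this shows that $\Phi_1\circ\Phi_2$ maps the compact convex set $\{x:p(x)\le1/(4\lambda_0)\}$ into itself. Brouwer's theorem and uniqueness of the QRE give $p(x^*)\le1/(4\lambda_0)$.

**Step 5: Satisfiable formulas.** Take $(\alpha,z)$ from property 3, and suppose $p(x^*)\le p_1:=\ln B/(8\lambda_0)$. By (3), $y^*$ is incoherent with probability at most $B^{-1/4}$. The fully active policy with word $z$ then earns $1-o(1)$, while passive policies earn $o(1)$.

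Since $e^{\lambda_0(1-o(1))}>N_0$, this one policy outweighs all passive policies together. That gives $p(x^*)\ge1/2$, a contradiction. Hence $x^*(\text{entering})\ge p_1-n^{-2}=\Omega(n^{-1/2})$.

**Step 6: Reading the answer.** The decision $r$ affects $U$ only through the additive term $\gamma^2\mu\beta\,\mathbf 1[\text{entering}]\,(1-r)$. Its equilibrium log-odds are therefore $\lambda_0\gamma^2\mu\beta\,x^*(\text{entering})$. This is $o(1)$ in Step 4 and $\Omega(n^{0.1})$ in Step 5. Proposition 2 applies with $p_0=1/2$.

**Proof of Theorem 4.** The upper bound follows from Theorem 3. For the lower bound, take a CNF with $m\le n^{1+c}$ clauses and put $k=\lceil\log^2n\rceil$. Following Schuler (2005), branch on each clause longer than $k$: either keep only its first $k$ literals, or set those literals to false. A branch has at most $m$ steps of the first kind and $n/k$ of the second. This produces $2^{O(n/\log n)}$ formulas of width at most $k$, one of which is satisfiable exactly when the input is.

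For each formula, build the game for every $\alpha$ and solve the task, repeating to reduce the error. Accept if some game gives the answer of Step 5. An algorithm with time $e^{a\lambda}N^C$ then decides satisfiability in time $2^{(a(1+9\xi)+7C\xi+o(1))n}$. Letting $\xi\to0$ gives $s_{\rm CNF}(c)\le a$. □

## 7 Conclusion

Without a policy gap, mechanism gradients in tabular zero-sum games can be computed at cost $e^\lambda$. Under Assumption 3 this cannot be reduced to $e^{o(\lambda)}$ in general, while under Assumption 1 it can when the discount and number of actions are fixed. Some hardness hypothesis is necessary, since Appendix C gives a randomized polynomial-time algorithm if $\mathrm P=\mathrm{NP}$. Our results do not cover history-dependent policies, and the games in Theorem 4 need long horizons and large action sets. We leave open the exact exponent for one fully informed player.

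## A Proofs of Propositions 1 and 2 (Gradients and Sampling)

### A.1 Preliminary Lemmas

**Lemma 1** The objective is $C^2$, and $|G''|\le N^{O(1)}$.

*Proof.* For fixed policies, the value vector is $(1-\gamma)(\mathbb I-\gamma P_\theta)^{-1}R_\theta$. So the first two derivatives of each entry of $U$ are polynomially bounded.

Let $\sigma=(x^*,y^*)$, and let $W$ be the skew-symmetric matrix with off-diagonal blocks $U$ and $-U^\top$. Let $D$ be block diagonal with blocks $\operatorname{diag}(x^*)-x^*x^{*\top}$ and $\operatorname{diag}(y^*)-y^*y^{*\top}$.

Suppose $h=b+\lambda WDh$. Skew-symmetry gives $h^\top Dh=h^\top Db$. By Cauchy–Schwarz, $h^\top Dh\le b^\top Db\le2\|b\|_\infty^2$ and $\|Dh\|_1\le(2h^\top Dh)^{1/2}$. Hence
$$\|h\|_\infty\le(1+2\lambda)\|b\|_\infty. \tag{4}$$
In particular $\mathbb I-\lambda WD$ is invertible, and the implicit function theorem applies to the logits $\ell=\lambda W\sigma$. Their derivatives satisfy
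$$\dot\ell=\lambda\dot W\sigma+\lambda WD\dot\ell,\qquad
\ddot\ell=\lambda(\ddot W\sigma+2\dot WD\dot\ell+W\dot D\dot\ell)+\lambda WD\ddot\ell.$$
Also $\dot\sigma=D\dot\ell$, $\ddot\sigma=\dot D\dot\ell+D\ddot\ell$, and $\|\dot Dh\|_1\le3\|\dot\sigma\|_1\|h\|_\infty$. Two applications of (4) bound $\|\dot\sigma\|_1$ and $\|\ddot\sigma\|_1$ polynomially. The product rule then bounds $G''$. □

We next analyze stochastic fictitious play (see Hofbauer & Sandholm, 2002). Each player starts a list with one arbitrary policy. In round $t$, let $x_t$ and $y_t$ be the logit responses to the opposing lists. Append a sample from each to its player's list.

**Lemma 2** The quantity $K_t=\mathrm{KL}(x^*\|x_t)+\mathrm{KL}(y^*\|y_t)$ satisfies $\mathbb EK_t\le(4\lambda+\lambda^2\ln t)/t$.

*Proof.* Write $x_t=\operatorname{softmax}(\lambda v_t)$ and $\eta=1/(t+1)$. Then $v_{t+1}=v_t+\eta d$, where $\|d\|_\infty\le1$ and $d$ has conditional mean $Uy_t-v_t$. By Hoeffding's lemma,
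$$\mathrm{KL}(x^*\|x_{t+1})\le\mathrm{KL}(x^*\|x_t)+\lambda\eta\langle x_t-x^*,d\rangle+\lambda^2\eta^2/2.$$
The conditional mean of $\lambda\langle x_t-x^*,d\rangle$ is
$$\lambda(x_t-x^*)^\top U(y_t-y^*)-\mathrm{KL}(x^*\|x_t)-\mathrm{KL}(x_t\|x^*).$$
For player 2 the bilinear term has the opposite sign. Adding the two bounds gives $\mathbb EK_{t+1}\le(1-\eta)\mathbb EK_t+\lambda^2\eta^2$. Multiply by $t+1$, sum over $t$, and use $K_1\le4\lambda$. □

### A.2 Proof of Proposition 1

By Lemma 2 and Pinsker's inequality, polynomially many samples estimate $G(\theta)$ to any inverse-polynomial accuracy. The samplers' total variation errors add, so an inverse-polynomial $\delta$ suffices. By Lemma 1, a difference quotient then estimates $G'$, and a search over a polynomial-size grid solves Stationarity. Taking medians controls the failure probability. □

### A.3 Proof of Proposition 2

Start in the original game with probability $\lambda_0/\lambda$, and in each of two new absorbing states with probability $4/\lambda$. At new state $j$, player 1 observes $j$ and chooses $c_j\in\{0,1\}$ for reward $1/2+c_j\theta/4$. If $U_0$ is the original payoff, then
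$$\lambda U=\lambda_0U_0+\theta(c_1+c_2)+4.$$
The new QRE is therefore the original one together with two independent bits of mean $s(\theta)=1/(1+e^{-\theta})$.

Put $\varrho=\frac14+\frac{r-p_0}{2(1-p_0)}$ and $f=\frac12(c_1-\varrho)(c_2-\varrho)$. Then $|f|\le1$ and
$$G'(\theta)=s'(\theta)\bigl(s(\theta)-\mathbb E\varrho\bigr).$$
In the two cases, $\mathbb E\varrho$ is within $0.01$ of $3/4$ or of $1/4$. So $G'$ has a zero in $[-2,2]$, and $G'(0)\le-0.06$ or $G'(0)\ge0.06$, respectively. Since $s'\ge0.1$ on $[-2,2]$, any $\theta$ with $|G'(\theta)|\le1/50$ satisfies $|s(\theta)-\mathbb E\varrho|\le0.2$. Its sign identifies the case. □

## B Proof of Theorem 1 (Algorithms without a Policy Gap)

By Proposition 1 it suffices to build response samplers.

For (i), draw a uniform policy, compute $u(\pi)$ by solving linear systems, and accept with probability $e^{\lambda(u(\pi)-1)}\ge e^{-\lambda}$.

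For (ii), we may assume that $\lambda$ is large and $A\ge2$. Let $\eta>0$ be small. Constants below depend on $A$ and $\gamma$.

**Step 1: Rollouts are small decision trees.** A *rollout* draws an opponent from the list and a time $\tau$ with $\Pr[\tau=t]=(1-\gamma)\gamma^t$. It simulates play and outputs a random bit whose mean is the player's reward at time $\tau$, using $1-R_\theta$ for player 2. Its expected output is $u(\pi)$.

Output zero if $\tau\ge L=\lceil\ln(1/\eta)/(1-\gamma)\rceil$. The new mean $u_L$ satisfies $|u-u_L|\le\eta$. Once its randomness is fixed, a rollout is a decision tree that queries $\pi$ at no more than $K=A^L=\eta^{-O(1)}$ nodes.

**Step 2: Few observations matter individually.** Let $p_o$ be the probability that the tree contains observation $o$, so $\sum_op_o\le K$. By sampling trees we find, with probability $1-\delta$, a set $\mathcal H$ that contains every $o$ with $p_o\ge\eta/(K\lambda)$ and none with $p_o<\eta/(2K\lambda)$. Then
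$$|\mathcal H|\le2K^2\lambda/\eta,\qquad \sum_{o\notin\mathcal H}p_o^2\le\eta/\lambda.$$
Let $\bar u$ be the average of $u_L$ over uniform actions outside $\mathcal H$. Changing $\pi(o)$ changes $u_L$ by at most $p_o$. For any fixed actions on $\mathcal H$, the bounded-differences moment bound gives
$$\mathbb E\,e^{2\lambda(u_L-\bar u)}\le e^{\eta\lambda/2}. \tag{5}$$

**Step 3: A sparse proposal.** Draw $m=O(\eta^{-2}(|\mathcal H|+\ln(1/\delta)))$ trees. In each, substitute fresh uniform actions outside $\mathcal H$, and let $\hat u$ be their average. By Hoeffding's inequality and a union bound, $|\hat u-\bar u|\le\eta$ everywhere with probability $1-\delta$.

The condition $m\hat u=j$ has a Boolean circuit of size $O(Km)\le\eta^{-C}(\lambda+\ln(1/\delta))$. The usual gate encoding turns it into a 3-CNF of proportional size with the same number of solutions. Take $\eta=(\log\lambda)^{-1/(2C+2)}$. By Assumption 1, we can count these solutions in time $\exp(O(\eta\lambda+\eta\ln(1/\delta)))$, also with some inputs fixed.

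Choose $j$ with probability proportional to its count times $e^{\lambda j/m}$, and then choose the inputs one at a time. With uniform actions outside $\mathcal H$, this samples from $q\propto e^{\lambda\hat u}$.

**Step 4: Correction.** The target distribution is proportional to $qw$, where $w=e^{\lambda(u-\hat u)}$. Jensen's inequality and (5) give $\mathbb E_qw\ge e^{-2\eta\lambda}$ and $\mathbb E_qw^2\le e^{5\eta\lambda}$.

Accept a proposal with probability $\min\{1,w/M\}$, where $M=e^{7\eta\lambda}/\delta$. The truncation discards target mass at most $\mathbb E_qw^2/(M\,\mathbb E_qw)\le\delta$. The acceptance probability is at least $\delta(1-\delta)e^{-9\eta\lambda}$. The sampler therefore has error $O(\delta)$ and time $e^{O(\eta\lambda)}$ times a polynomial. □

## C Proof of Theorem 3 (Partial Observability)

### C.1 The Inequality $a_{\rm PO}\ge s_{\rm BP}$

We use observations to enforce consistent assignments, as in Littman (1994). Given a branching program, layer it so that all paths have equal length. Its nodes are the states. Player 1 observes only the variable being read, her action is its value, and she wins on acceptance.

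Prepend a decision to enter ($r=1$) or quit. Let $\lambda_1=\lceil n\ln2\rceil+10$, and let quitting win with probability $5/\lambda_1$. Pad all plays to a common length $D$. Take $\gamma=1-1/(nD)$ and $\lambda_0=\lambda_1/\gamma^D=n\ln2+O(1)$.

The odds of entering are $e^{-5}$ if the program is unsatisfiable, and at least $2^{-n}e^{\lambda_1-5}\ge e^5$ otherwise. By Proposition 2, cost $e^{a\lambda}$ gives time $2^{an}\mathrm{size}^{O(1)}$ for satisfiability. □

### C.2 The Inequality $a_{\rm PO}\le s_{\rm BP}$

We build a response sampler from satisfiability queries on $n=\lceil\log(e^\lambda/\delta^2)\rceil$ variables.

**Step 1: An implicit policy pool.** For $i\in\{0,1\}^n$, let $\pi_i(o)=b_o+\sum_ja_{o,j}i_j$ modulo the number of actions at $o$. The coefficients are independent and uniform, so these policies are uniform and pairwise independent.

Let $w$ be the density of the target relative to the uniform distribution. Then $\mathbb Ew=1$ and $\mathbb Ew^2\le e^\lambda$. For an event $E$ with target probability $p_E$, let $Z$ and $Z_E$ be the pool averages of $w$ and $w\mathbf 1_E$. Both have variance at most $\delta^2$, so
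$$\mathbb E|Z_E/Z-p_E|\le\mathbb E|Z-1|+\mathbb E|Z_E-p_E|\le2\delta. \tag{6}$$
It therefore suffices to choose $i$ with probability proportional to $e^{\lambda u(\pi_i)}$.

**Step 2: A program for the payoff.** Fix $m$ random rollouts as in Appendix B, truncated at polynomial length. For polynomial $m$, their average $\hat u$ is within $\delta/\lambda$ of $u$ on all $2^n$ policies with probability $1-\delta$.

A polynomial-size branching program on input $i$ decides whether $m\hat u(\pi_i)=j$. It stores the rollout number, time, state, success count, and the partial sum defining the current action. Call its accepted set *level* $j$.

**Step 3: Counting and sampling each level.** We use hashing (Stockmeyer, 1983; Jerrum et al., 1986). Imposing parity constraints or fixing input bits keeps the program polynomial and adds no variables. By fixing bits, we can list solutions with polynomially many queries per solution.

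Let $Y$ be a large polynomial in $n,m,1/\delta$. Add random affine parity constraints until at most $Y$ solutions survive. If none are needed, the level has been listed. Otherwise suppose $k$ are needed. Survival events are pairwise independent, so by Chebyshev's inequality the level has size between $2^kY/4$ and $2^{k+1}Y$ with high probability.

List the survivors of $k$ fresh constraints. With high probability, their number times $2^k$ estimates the level size within a factor $1\pm\delta$. A uniform survivor is nearly uniform in the level, by the calculation in (6).

Choose level $j$ with probability proportional to its estimated size times $e^{\lambda j/m}$, and then sample from it. The total error is $O(\delta)$. Each of the polynomially many queries takes time $2^{sn}\cdot\mathrm{poly}=e^{s\lambda}\cdot\mathrm{poly}$, for any $s>s_{\rm BP}$. Proposition 1 completes the proof. □

## D Proof of Proposition 3 (Read-Once Verification)

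### D.1 Preliminary Lemmas

The first lemma is the argument of Dvir & Edelman (2017), based on Croot et al. (2017), applied to values in an extension field.

**Lemma 3** There is $c_1>0$ such that, for large $d$ and $\mathbb F=\mathbb F_{2^d}$, every $\Lambda:\mathbb F\to\mathbb F$ splits as $\Lambda_1+\Lambda_2$ with the following properties. The matrix $(\Lambda_1(\zeta+i))_{\zeta,i}$ has rank at most $|\mathbb F|^{1-c_1}$, and $\Lambda_2$ has at most $|\mathbb F|^{0.005}$ nonzero values. The splitting is computable in time $|\mathbb F|^{O(1)}$.

*Proof.* Identify the domain with $\mathbb F_2^d$, and choose $\tau\in(0,1/2)$ with binary entropy at most $0.005$. The multilinear polynomials over $\mathbb F$ of degree at most $(1-\tau)d$ have codimension at most $2^{0.005d}$. Linear algebra finds a complement spanned by point indicators, which gives the splitting.

Every monomial of $\Lambda_1(\zeta+i)$ has degree at most $(1-\tau)d/2$ in $\zeta$ or in $i$. Grouping by that factor bounds the rank by twice the number of such monomials. By Hoeffding's inequality, the rank is at most $2^{d+1}e^{-\tau^2d/2}$. □

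Set $c=\min\{c_1/3,\,0.001\}$. The next lemma says that a short linear hash of an assignment makes the formula locally checkable.

**Lemma 4** Let $\varphi$ be as in Proposition 3. With probability $1-o(1)$, one can construct in time $2^{o(n)}$ a binary matrix $H$ with at most $n^{1-c}$ rows, a set of $2^{o(n)}$ messages $M$, and branching programs $\mathcal B_{\eta,M,\rho}$. Each program has at most $n^{0.009}$ nodes, and the random choice $\rho$ has at most $n^{0.009}$ bits. The nodes and the variables they read depend only on $\rho$. For every assignment $v$ with $Hv=\eta$ over $\mathbb F_2$:

- If $v$ satisfies $\varphi$, some $M$ makes the program accept for every $\rho$.
- Otherwise, every $M$ makes it accept for only an $o(1)$ fraction of the $\rho$.

*Proof.* By repetition, assume there are $m=\lfloor n^{1+c}\rfloor$ clauses of exactly $k=\lceil\log^2n\rceil$ literals. Choose a field $\mathbb F=\mathbb F_{2^d}$ and an additive subgroup $V$ with $|V|=\Theta(n/\log^4n)$ and $2k|V|\le|\mathbb F|<4k|V|$.

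**Step 1: Buckets.** In each of four rounds, assign every clause independently to a uniform bucket $i\in V$. With probability $1-o(1)$, every bucket has at most $J=\lceil2m/|V|\rceil=n^{c+o(1)}$ clauses.

Consider a set of $s$ clauses. If it meets every bucket evenly, its members can be paired within buckets. In one round this has probability at most $(s/|V|)^{s/2}$. Put $s_0=|V|^2/(m\log n)$. Since
$$\sum_{1\le s\le s_0}\Bigl(\frac{em}{s}\Bigr)^s\Bigl(\frac{s}{|V|}\Bigr)^{2s}\le\sum_{s\ge1}\Bigl(\frac{e}{\log n}\Bigr)^s=o(1),$$
we may assume that every nonempty set of at most $s_0$ clauses meets some bucket an odd number of times in some round.

**Step 2: Polynomials.** Fix a round. Let $a_{j,l}(i)$ indicate that literal $l$ of clause $j$ in bucket $i$ is false under $v$, with value zero if that clause is absent. Let $\Lambda$ be the polynomial of degree $|V|-1$ that is 1 at 0 and vanishes on the rest of $V$. Define
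$$A_{j,l}(X)=\sum_{i\in V}\Lambda(X+i)\,a_{j,l}(i),\qquad Q(X)=\sum_{j\le J}\prod_{l\le k}A_{j,l}(X).$$
For $i\in V$, the value $Q(i)$ is the parity of the number of violated clauses in bucket $i$.

A message lists four polynomials of degree less than $k|V|$ that vanish on $V$, one per round. It takes $O(k|V|d)=o(n)$ bits. The basic test checks one uniform clause directly. It also compares each $Q$ with its claimed polynomial at a uniform $\zeta\in\mathbb F$.

A satisfying assignment passes with the true polynomials. If more than $s_0$ clauses are violated, the direct check rejects with probability at least $s_0/m=n^{-2c-o(1)}$. If between 1 and $s_0$ are violated, some $Q$ does not vanish on $V$. It then differs from its claim at half the points of $\mathbb F$ or more. Thus $n^{2c+o(1)}$ repetitions give soundness error $o(1)$.

**Step 3: Few reads.** Split $\Lambda$ by Lemma 3. For each round and pair $(j,l)$, the contribution of $\Lambda_1$ to $A_{j,l}(\zeta)$ is determined, for all $\zeta$, by its values on a row basis of size at most $n^{1-c_1}$. Each bit of those values is affine in $v$. Let $H$ list their linear parts. It has at most $4Jkd\,n^{1-c_1}\le n^{1-c}$ rows.

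Given $\eta=Hv$, each bit of $A_{j,l}(\zeta)$ is a constant plus the parity of at most $n^{0.005}$ variables. Each bit of a product of two field elements is a sum of at most $d^2$ products of bits. A balanced multiplication tree therefore expresses each bit of a $k$-fold product by a formula with $(2d^2)^{\lceil\log k\rceil}=n^{o(1)}$ leaves. Reading the leaves in order requires only $O(\log k)$ bits of memory.

The repeated test is thus a branching program of size $n^{0.005+3c+o(1)}\le n^{0.009}$. The pair $(\eta,M)$ affects only its edges. □

### D.2 Proof of Proposition 3

It remains to verify the hash and to give each read its own blocks.

**The word.** By the Gilbert–Varshamov bound, there is $\kappa=\kappa(\xi)>0$ such that, for every large $L$, some systematic binary linear code of length $L$ has dimension $L_0\ge L/(1+\xi/2)$ and distance greater than $2K$, where $K=\lceil\kappa L\rceil$. Fix a constant $L$ for which also $(1-\kappa/4)^K\le\xi/2$.

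Put $q=\lceil n^{0.01}\rceil$, $t=q^7$, and $b=\lceil n/(L_0t)\rceil$. Pad the assignment and arrange it in $L_0$ rows $v_g$, each consisting of $t$ blocks of $b$ bits. Encode every column to obtain $L$ rows $z_g$. This is the intended word. With $T=Lt$, property 2 holds.

Write $Hv=\sum_gH_gv_g$, and let $H^*$ stack the matrices $H_g$. Also draw $q$ independent uniform partitions of $[t]$ into cells of size $q^2$.

**The advice.** To block $u$ of a row we attach a binary vector $\phi_u$ of length $r$, which depends only on that block's contents. It has two kinds of coordinates.

- *Hash coordinates* are the bits of $H^*$ applied to the row with all other blocks set to zero.
- *Cell coordinates* are indexed by a partition, one of its cells $C$, and $i\le b$. The coordinate is bit $i$ of the block if $u\in C$, and zero otherwise.

Thus $r\le L_0n^{1-c}+tb/q=n^{1-\Omega(1)}$. The *tally* of a row is the integer vector $\sum_u\phi_u$. Its hash coordinates reduce modulo 2 to $H^*z_g$.

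Take a prime $p\in(t,2t]$ and a uniform matrix $\Gamma\in\mathbb F_p^{4r\times r}$. Except with probability $p^r2^{4r}p^{-2r}=o(1)$, it maps every nonzero vector to one with at least $2r$ nonzero entries. The *extended tally* is the integer sum of the vectors $\Gamma\phi_u\bmod p$.

An advice string contains a message $M$. For each row it also contains a claimed tally in $\{0,\dots,t\}^r$ and a claimed extended tally in $\{0,\dots,t(p-1)\}^{4r}$. We allow only strings that satisfy two conditions.

1. Each extended tally is congruent modulo $p$ to $\Gamma$ times the tally.
2. The claimed values $\eta_g$ of $H^*z_g$ form a codeword across the rows, in every coordinate.

There are $2^{o(n)}$ such strings. Let $\eta$ be the sum, over $g\le L_0$, of the $H_g$ part of $\eta_g$. Call a row *honest* if its tally is as claimed.

**The program.** Choose a uniform set $E$ of $K$ rows, a uniform $\rho$, and the audit choices below. Together they form $\omega$.

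First, *audit* every row in $E$. Choose a uniform coordinate of the extended tally and a uniform direction, and check the corresponding weak inequality between the true and claimed values. Reject if it fails. Each audit is one node of the form (1), after replacing $\psi$ by $p-1-\psi$ if necessary. A dishonest row has a nonzero tally error modulo $p$, so it fails with probability at least $1/4$.

Next, run $\mathcal B_{\eta,M,\rho}$. To obtain a variable, read its column once in every row outside $E$. Reject if these bits do not extend to a codeword, and otherwise decode them. The resulting program has at most $2^Ln^{0.009}\le q$ reading nodes. Assign a different partition to each.

Suppose a node needs bit $i$ of block $u$ in some row, and let $C$ be the cell of its partition that contains $u$. The node does not read that bit. It tests whether the sum of bit $i$ over $C\setminus\{u\}$ is at most the claimed cell tally minus 1. In an honest row, the outcome equals the desired bit. This is again a node of the form (1).

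**Completeness.** Use the encoding of a satisfying assignment, its true tallies, and the message from Lemma 4. The advice is allowed by linearity, and every program accepts.

**Soundness.** Let $\varphi$ be unsatisfiable, and fix any $(\alpha,z)$. Suppose first that more than $K$ rows are dishonest, and let $X$ count those in $E$. The audits pass with probability at most $\mathbb E(3/4)^X\le(1-\kappa/4)^K\le\xi/2$. The first inequality is Hoeffding's comparison of sampling with and without replacement.

Otherwise, fix $E$. The honest rows outside $E$ omit at most $2K$ rows, so some linear map recovers each codeword from those rows. Apply it to every column of $z$, and let $v'$ be the resulting systematic part. By linearity and condition 2, $H^*v'_g=\eta_g$ for all $g\le L_0$. Hence $Hv'=\eta$.

Whenever a column is decoded, the codeword agrees with $z$ on the honest rows outside $E$. The decoded variable therefore equals its value in $v'$. So acceptance implies that $\mathcal B_{\eta,M,\rho}$ accepts $v'$. Since $v'$ does not depend on $\rho$, this has probability $o(1)$. In both cases the acceptance probability is at most $\xi/2$.

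**Reading once.** The audits use distinct rows in $E$, and the reading nodes use other rows. For fixed $\omega$, the sets $C\setminus\{u\}$ of two reading nodes are independent uniform $(q^2-1)$-subsets of sets of size $t-1$. They intersect with probability at most $q^4/(t-1)$. By a union bound, some pair intersects with probability at most $1/q$.

These sets do not depend on $\alpha$. By Markov's inequality, with probability $1-o(1)$ at least half of all $\omega$ give read-once programs. Let $\Omega$ consist of those $\omega$, so that $\log|\Omega|\le n^{0.1}$. This restriction preserves completeness and at most doubles the soundness error. All programs and their tables can be listed in time $2^{o(n)}$. □
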